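\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Ex}{\mathbb{E}}

\title{Competitive Scheduling of Unequal Payments\\ in a Payment Channel with Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A payment channel lets two nodes transact off-chain, as long as the sender of each payment holds enough of the channel's funds.
Papadis and Tassiulas showed that, when payments can wait in buffers until a deadline and all have the same amount, a simple online policy minimizes the blocked volume on every sample path.
We extend their theorem to unequal amounts.
Consider a single channel with unlimited buffers, integer balances, amounts in $\{1,\dots,m\}$ and capacity $C\ge 2m$.
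We give a deterministic online policy that never splits a payment and that, at all times and in each direction, blocks no more volume than any clairvoyant schedule that may split payments but starts with $m-1$ fewer coins on each side.
The case $m=1$ is the earlier theorem.
For throughput, the policy has competitive ratio $C/(C-2m+2)$, and no deterministic policy does better.
For the number of successful payments and for affine fees, we determine the optimal competitive ratio, deterministic or randomized, up to a factor that tends to $1$ as $m/C\to0$.
For the number of payments it is $(2+o(1))\ln m$ when $m\to\infty$ and $m=o(C)$.
The previous bounds for this objective were a constant factor apart and did not cover buffers.
\end{abstract}

\section{Introduction}

A blockchain records every payment at every participant, which limits the rate at which payments can be made.
Payment channel networks (PCNs), such as Lightning \cite{Poon}, avoid most of this cost: two nodes lock funds in a channel once and then pay each other privately.
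The price is a liquidity constraint.
A payment fails if too few of the locked funds are on the sender's side, so the order in which payments are executed matters.

Papadis and Tassiulas \cite{PT} proposed to keep transactions in buffers until a deadline, and introduced the policy PMDE (Process or Match on Deadline Expiration).
Their main theorem says that, if all amounts are equal, PMDE minimizes the blocked volume at all times and on every sample path.
For unequal amounts they gave a counterexample and studied heuristics by simulation.
More recently, Bienkowski et al.\ \cite{BDDPS} obtained a logarithmic competitive ratio for the number of accepted transactions with unequal amounts.
Their channel has no buffers, and amounts are limited to $O(C/\log C)$, where $C$ is the capacity.

In this work we treat unequal amounts and arbitrary deadlines together, on a single channel with unlimited buffers.
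Let $m$ be the largest amount.
Our contributions are as follows.
\begin{itemize}
\item We extend the sample-path theorem of \cite{PT} to unequal amounts (Theorem~\ref{thm:main}).
For integer amounts and balances and $C\ge2m-1$, an extra $m-1$ coins on each side compensate both for not knowing the future and for not splitting payments.
The comparison holds for each direction separately.

\item For integer balances, amounts in $\{1,\dots,m\}$ and $C\ge 2m$, the optimal deterministic competitive ratio for throughput is exactly $C/(C-2m+2)$ (Corollary~\ref{cor:throughput} and Theorem~\ref{thm:lower}).
For $m\le C\le 2m-2$, no deterministic policy is competitive.

\item For a class of rewards that includes the success rate and affine fees, we find an explicit number $\alpha$ such that the optimal deterministic and randomized ratios are both $(1+o(1))\alpha$ as $m/C\to0$ (Theorem~\ref{thm:reward}).
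For the success rate with amounts in $[1,m]$, it is $\alpha=1+2\ln\frac{m+1}{2}$.

\item For the same rewards, we obtain a deterministic ratio $O(\alpha)$ whenever $m/C$ is at most a constant smaller than $1/2$.
\end{itemize}

Section~\ref{sec:background} gives background and Section~\ref{sec:model} the model.
Section~\ref{sec:throughput} deals with throughput, and Section~\ref{sec:reward} with the success rate and fees.
Sections~\ref{sec:network}--\ref{sec:conclusion} discuss networks, related work and open questions.
The longer proofs are in the appendices.

\section{Background}
\label{sec:background}

\paragraph{Payment channel operation.}
Each of the two nodes of a channel has a balance.
A payment moves its amount from the sender's balance to the receiver's, and neither balance may become negative.
Payments in one direction therefore supply the funds for payments in the other.

\paragraph{Performance metrics.}
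As in \cite{PT}, \emph{throughput} is the total amount executed and \emph{blockage} is the total amount rejected.
Maximizing the \emph{success rate} means maximizing the number of executed transactions (this number is called throughput in \cite{BDDPS}).
A relaying node also earns a \emph{fee}, which is an affine function of the amount.
These objectives coincide for equal amounts, but we will see that their competitive ratios differ widely otherwise.

\paragraph{Payment scheduling policy.}
PMDE acts only at deadlines.
It executes the expiring transaction if it can.
If it cannot, it first executes the most urgent transaction of the opposite direction, provided there is one.
With equal amounts, a single opposite transaction always closes the deficit.
With unequal amounts, several may be needed, the last one may overshoot, and all of them together may fall short.

\section{Problem formulation}
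\label{sec:model}

The nodes $A$ and $B$ have balances $Q^A(t),Q^B(t)\ge0$ with sum $C$.
We write $X$ for either node and $Y$ for the other.
An \emph{$X$-transaction} $p$ is sent by $X$.
It has an amount $v_p$ and a \emph{window} $[t_p,\tau_p]$, from its arrival to its deadline.
Executing $p$ during its window requires $Q^X\ge v_p$ and moves $v_p$ from $X$ to $Y$.
If $p$ is not executed by its deadline, it is dropped.
Several transactions may be executed in sequence at one instant, and buffers are unlimited.
The input is arbitrary, except that finitely many transactions arrive in any bounded interval.
The \emph{volume} of a set of transactions is the sum of their amounts.

Arrivals and deadlines are called \emph{events}.
Simultaneous events are processed in a fixed order: arrivals first, then deadlines in order of arrival.
We treat events as occurring at distinct positive times in this order.
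This does not restrict any schedule, because all its actions at one instant can be placed after the arrivals and before the deadlines of that instant.
A quantity evaluated at time $t$ includes the actions taken at $t$.

Amounts belong to a known set $V\subseteq[1,m]$ with maximum $m$, which is either finite or a closed interval.
The channel is \emph{integral} if $V$ and the initial balances consist of integers, as in \cite{PT}.
Define
\[
h=\begin{cases}m-1&\text{for an integral channel,}\\ m&\text{otherwise,}\end{cases}
\qquad\qquad \gamma=1-\frac{2h}{C}.
\]
We call $h$ the \emph{margin}. If $C>2h$, then
\begin{equation}
\label{eq:margin}
Q^X<m\quad\Longrightarrow\quad Q^X\le h\ \text{ and }\ Q^Y\ge m .
\end{equation}
Our upper bounds use the margin only through \eqref{eq:margin}, so they also hold with $h=m$ on any channel with $C>2m$.

A \emph{policy} is online and executes whole transactions.
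It learns the direction, amount and deadline of a transaction on arrival.
A \emph{schedule} may depend on the entire input.
A \emph{divisible} schedule may execute a transaction in finitely many portions within its window, and may leave part of it unexecuted.
For a schedule $\pi$, let $R_X^\pi(t)$ be the unexecuted volume of the $X$-transactions with deadline at most $t$.
On a finite input, let $S_X^\pi$ be the total executed volume of $X$-transactions.

Executing a transaction of amount $v$ earns a reward $w(v)$.
We assume that $w:(0,\infty)\to(0,\infty)$ is nondecreasing and that the \emph{density} $w(v)/v$ is nonincreasing.
This covers throughput ($w(v)=v$), the success rate (constant $w$) and affine fees with nonnegative coefficients.
Let $\OPT$ be the largest reward of a schedule of whole transactions on the given channel.
A policy with reward $\ALG$ is \emph{$c$-competitive} if $\OPT\le c\,\Ex[\ALG]+\beta$ for every finite input.
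Throughout, $\beta$ denotes a constant that does not depend on the input, and its value may change from line to line.
Appendix~\ref{app:notation} summarizes the notation.

\section{Scheduling for throughput in a payment channel}
\label{sec:throughput}

\subsection{General case: channel with buffers}

Our policy, PCDE (Process or Cover on Deadline Expiration), is given in Algorithm~\ref{alg:pcde}.

\begin{algorithm}[ht]
\SetKwFor{On}{on}{do}{}
\On{arrival of an $X$-transaction $p$}{put $p$ in the buffer of $X$\;}
\On{the deadline of an $X$-transaction $p$ that is still buffered}{
  \While{$Q^X<v_p$ and the buffer of $Y$ is not empty}{
    execute the buffered $Y$-transaction with the earliest deadline\;}
  \eIf{$Q^X\ge v_p$}{execute $p$\;}{drop $p$\;}
}
\caption{PCDE scheduling policy}
\label{alg:pcde}
\end{algorithm}

In words, PCDE covers a deficit with opposite transactions in deadline order, and stops as soon as the deficit is closed.
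If $C>2h$, each covering transaction is feasible by \eqref{eq:margin}.
PCDE is essentially the heuristic ``generalized PMDE'' of \cite{PT} under the closest-deadline-first discipline, with one change that our proof uses: the opposite transactions are executed even if they turn out not to suffice.

Quantities without the index $\pi$ refer to PCDE. Our main theorem is the following.

\begin{theorem}
\label{thm:main}
Run PCDE on a channel of capacity $C>2h$.
Let $\pi$ be any divisible schedule for the same input on a channel of capacity at most $C-2h$, with balances $Q^A_\pi,Q^B_\pi$.
Then, for each node $X$ and every time $t$,
\begin{equation}
\label{eq:main}
R_X(t)\le R_X^\pi(t)+\max\bigl\{0,\;Q^X_\pi(0)+h-Q^X(0)\bigr\}.
\end{equation}
In particular, if $\pi$ starts with $h$ fewer coins on each side, then $R_X(t)\le R_X^\pi(t)$ for both nodes and all $t$.
\end{theorem}

This contains Theorem~1 of \cite{PT}.
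If all amounts equal $v$, only $\lfloor Q^A/v\rfloor$ and $\lfloor Q^B/v\rfloor$ affect which transactions are feasible.
If both are zero, nothing can be executed.
Otherwise we rescale to an integral channel with $m=1$ and $h=0$.
There PCDE coincides with PMDE, and summing \eqref{eq:main} over the two nodes gives the blockage optimality of PMDE.

For the proof, call the deadline of a buffered $X$-transaction $p$ a \emph{shortage of $X$} if $Q^X<v_p$ just before it.
An $X$-transaction is dropped only at a shortage of $X$.
Likewise, a $Y$-transaction is executed before its own deadline only at a shortage of $X$.
In the next two lemmas we assume $C>2h$.

\begin{lemma}
\label{lem:shortage}
If $T$ is a shortage of $X$, then $Q^X(T)\le h$.
If the expiring transaction is dropped, the buffer of $Y$ is empty after $T$.
\end{lemma}

\begin{proof}
Let $p$ be the expiring transaction.
If $p$ is dropped, the loop ended with an empty buffer and $Q^X(T)<v_p\le m$.
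Otherwise, let $p'$ be the last covering transaction, and let $q<v_p$ be the balance of $X$ just before $p'$ is executed.
Then $Q^X(T)=q+v_{p'}-v_p<v_{p'}\le m$.
In both cases \eqref{eq:margin} gives $Q^X(T)\le h$.
\end{proof}

The second lemma cuts the past into intervals in which the two nodes take turns being short of funds.

\begin{lemma}
\label{lem:intervals}
Suppose that PCDE drops an $X$-transaction at time $T_0$.
Put $X_i=X$ for even $i$ and $X_i=Y$ for odd $i$.
There are times $T_0>T_1>\dots>T_k=0$ such that, for $0\le i<k$ and $I_i=(T_{i+1},T_i]$:
\begin{enumerate}
\item[(i)] $T_i$ is a shortage of $X_i$;
\item[(ii)] every transaction dropped during $I_i$ is an $X_i$-transaction;
\item[(iii)] every $X_i$-transaction executed or dropped during $I_i$ has its whole window inside $I_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a shortage $T_i$ of $X_i$, let $T_{i+1}$ be the last event strictly before $T_i$ at which PCDE either drops an $X_{i+1}$-transaction or executes an $X_i$-transaction whose deadline is later than $T_i$.
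If there is no such event, set $T_{i+1}=0$ and stop.
Both kinds of event are shortages of $X_{i+1}$, which gives (i).
The construction stops because there are finitely many events before $T_0$.

At $T_i$, the only transaction that can be dropped, and the only $X_i$-transaction that can be executed, is the one expiring at $T_i$.
Together with the choice of $T_{i+1}$, this gives (ii).
It also shows that every $X_i$-transaction $p$ executed or dropped during $I_i$ has $\tau_p\le T_i$.

It remains to show that $t_p>T_{i+1}$, which is clear if $T_{i+1}=0$.
Otherwise consider the buffer of $X_i$ just after $T_{i+1}$.
After an event of the first kind, it is empty by Lemma~\ref{lem:shortage}.
After an event of the second kind, it contains only deadlines later than $T_i$, because covering proceeds in deadline order.
In neither case does it contain $p$, so $p$ arrived after $T_{i+1}$.
\end{proof}

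\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $X$ and $t$. We may assume $R_X(t)>0$.
Let $T_0\le t$ be the last time at which PCDE drops an $X$-transaction, and apply Lemma~\ref{lem:intervals}.
Let $U$ be the union of the intervals $I_i$ with even $i$.
Let $N$ be the volume of the $X$-transactions that PCDE executes or drops during $U$, and let $M$ be the volume of the $Y$-transactions that it executes during $U$.
By (ii), every drop of an $X$-transaction up to time $t$ occurs in $U$.
The net outflow from $X$ during $U$ is therefore
\begin{equation}
\label{eq:flow-alg}
\sum_{i\text{ even}}\bigl(Q^X(T_{i+1})-Q^X(T_i)\bigr)=N-R_X(t)-M .
\end{equation}

Now consider $\pi$.
By (iii), the transactions counted in $N$ have their windows in $U$, so their deadlines are at most $t$.
Hence $\pi$ executes at least $N-R_X^\pi(t)$ of their volume during $U$.

Next, let $p$ be a $Y$-transaction whose window meets $U$.
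It arrived by $T_0$, and the buffer of $Y$ is empty after $T_0$.
So PCDE executed or dropped $p$ during some $I_i$.
If $i$ were odd, (iii) would put the window of $p$ inside $I_i$, which is disjoint from $U$.
Thus $i$ is even, and by (ii) $p$ was executed and is counted in $M$.
It follows that $\pi$ executes at most $M$ volume of $Y$-transactions during $U$, and so
\begin{equation}
\label{eq:flow-opt}
\sum_{i\text{ even}}\bigl(Q_\pi^X(T_{i+1})-Q_\pi^X(T_i)\bigr)\ge N-R^\pi_X(t)-M .
\end{equation}

Subtracting \eqref{eq:flow-alg} from \eqref{eq:flow-opt},
\[
R_X(t)-R_X^\pi(t)\le\sum_{i\text{ even}}\Bigl[\bigl(Q_\pi^X(T_{i+1})-Q_\pi^X(T_i)\bigr)-\bigl(Q^X(T_{i+1})-Q^X(T_i)\bigr)\Bigr].
\]
For even $i$, Lemma~\ref{lem:shortage} gives $Q^X(T_i)\le h$.
If $T_{i+1}>0$, then $T_{i+1}$ is a shortage of $Y$, so $Q^X(T_{i+1})\ge C-h$.
The balance of $X$ under PCDE thus falls by at least $C-2h$ over $I_i$.
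Under $\pi$ it falls by at most $C-2h$, so the term is nonpositive.
At most one term has $T_{i+1}=0$, and it is at most $Q^X_\pi(0)-(Q^X(0)-h)$.
This proves \eqref{eq:main}.
\end{proof}

Because $\pi$ may be divisible, scaling gives a comparison at equal capacity.

\begin{corollary}
\label{cor:throughput}
Let $C>2h$.
On every finite input, and for every divisible schedule $\pi$ on the same channel, PCDE satisfies $S_X\ge\gamma S_X^\pi-h$ for both nodes.
Hence it is $C/(C-2h)$-competitive for throughput.
\end{corollary}

\begin{proof}
Multiply all balances and executed portions of $\pi$ by $\gamma$.
The result is a divisible schedule on capacity $C-2h$ that executes $X$-volume $\gamma S_X^\pi$.
Apply Theorem~\ref{thm:main} after the last deadline, and use $\gamma Q^X(0)+h-Q^X(0)\le h$.
\end{proof}

\subsection{Special case: channel without buffers}

If every deadline equals the arrival time, each transaction must be accepted or rejected at once.
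Such inputs already show that Corollary~\ref{cor:throughput} is the best possible deterministic guarantee.

\begin{theorem}
\label{thm:lower}
Consider an integral channel with $V=\{1,\dots,m\}$ and $m\ge2$.
The following hold even if all buffering times are zero.
\begin{enumerate}
\item[(a)] If $C\ge2m$, every deterministic policy has competitive ratio at least $C/(C-2m+2)$ for throughput.
\item[(b)] If $C\ge2m$, every randomized policy has competitive ratio at least $C/\bigl(C-\frac{m-1}{4}\bigr)$ for throughput.
\item[(c)] If $m\le C\le2m-2$, no deterministic policy is competitive for any reward $w$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
In the setting of (a), the capacity $C-2h$ in Theorem~\ref{thm:main} cannot be increased for any deterministic policy, even at the cost of a larger additive constant.
Indeed, such a guarantee against capacity $C'\in(C-2h,C]$ would give the ratio $C/C'$ by scaling.
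Part (b) shows that randomization does not restore optimality at equal capacity.

\section{Policies for the success rate and for fees}
\label{sec:reward}

When small payments earn more per coin, a policy has to save funds for them.
With buffers, it also has to save pending opposite transactions, since these can supply funds later.

Scale $w$ so that $w(m)=m$.
The densities of the amounts in $V$ then form a closed set with minimum $1$ and some maximum $\theta$.
For $s\in[1,\theta]$, let $\hat s$ be the smallest of these densities that is at least $s$.
Define
\begin{equation}
\label{eq:alpha}
\alpha=1+2\int_1^\theta\frac{ds}{1+\hat s}\ \le\ 1+2\ln\frac{\theta+1}{2}.
\end{equation}
Our assumptions make $w$ continuous, so equality holds if $V$ is an interval.
For throughput, $\alpha=1$.

\begin{theorem}
\label{thm:reward}
Let $C>2h$, and let $w$ be nondecreasing with nonincreasing density.
\begin{enumerate}
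\item[(a)] Every policy, deterministic or randomized, has competitive ratio at least $\gamma\alpha$, even if all buffering times are zero.
\item[(b)] There is a randomized $\alpha/\gamma$-competitive policy.
\item[(c)] If $C\ge100m$, there is a deterministic $\alpha\bigl(1+12\sqrt{m/C}\bigr)$-competitive policy.
\item[(d)] If $\delta=1-2m/C>0$, there is a deterministic $2\alpha\bigl(1+(1+\frac7\delta)\ln\frac7\delta\bigr)$-competitive policy.
\end{enumerate}
Parts (b)--(d) hold for arbitrary deadlines.
\end{theorem}

We will run PCDE behind a random filter, and then remove the randomness.
The filter is shown in Algorithm~\ref{alg:threshold}. By \eqref{eq:alpha}, its probabilities sum to $1$.

\begin{algorithm}[ht]
before the first arrival, draw one rule: ``keep all'' with probability $1/\alpha$, or $(X,s)$, where $X\in\{A,B\}$ and $s\in(1,\theta]$, with probability density $1/(\alpha(1+\hat s))$\;
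\If{the rule is $(X,s)$}{discard on arrival every $X$-transaction of density less than $s$\;}
run PCDE on the transactions that are not discarded\;
\caption{Threshold PCDE}
\label{alg:threshold}
\end{algorithm}

\begin{lemma}
\label{lem:threshold}
Run Algorithm~\ref{alg:threshold} on an auxiliary channel with capacity $C_0$, margin $h_0$ and any initial balances.
Suppose that $\gamma_0=(C_0-2h_0)/C$ lies in $(0,1]$.
Then the expected reward is at least $(\gamma_0/\alpha)\OPT-\beta$, where $\OPT$ refers to the original channel.
\end{lemma}

\begin{proof}
Fix an optimal schedule, and let $O_X(s)$ be the volume of the $X$-transactions of density at least $s$ that it executes. Then
\begin{equation}
\label{eq:layers}
\OPT=\sum_{X\in\{A,B\}}\Bigl(O_X(1)+\int_1^\theta O_X(s)\,ds\Bigr).
\end{equation}

Consider the rule $(X,s)$.
Delete the discarded transactions from the optimal schedule, and truncate each execution of a $Y$-transaction to the balance that $Y$ then has.
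By induction over the executions, the balance of $X$ is never smaller than in the original schedule.
So all remaining $X$-transactions stay feasible.
Scaling by $\gamma_0$ gives a divisible schedule for the filtered input on capacity $C_0-2h_0$.
Theorem~\ref{thm:main} yields $S_X\ge\gamma_0O_X(s)-C_0$, and conservation of funds yields $S_Y\ge S_X-C_0$.
The reward under this rule is thus at least
\[
\hat s\,S_X+S_Y\ \ge\ (1+\hat s)\,\gamma_0\,O_X(s)-(\theta+2)C_0 .
\]
Under ``keep all'', scaling and Theorem~\ref{thm:main} give a reward of at least $\gamma_0(O_A(1)+O_B(1))-2C_0$.
Take the expectation over the rule and compare with \eqref{eq:layers}.
\end{proof}

A deterministic policy can compute the average behavior of Algorithm~\ref{alg:threshold}, but this average splits transactions.
The next lemma converts it to whole transactions. Balances play no role in it.

\begin{lemma}
\label{lem:round}
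Consider transactions with amounts at most $\mu$.
Suppose that portions of them are executed at events within their windows, that these portions are revealed online, and that $F(t)$ is their total volume up to time $t$.
Then a deterministic online procedure can select whole transactions, each at most once and within its window, so that the selected volume $G(t)$ satisfies $|G(t)-F(t)|\le\mu$ after every event.
\end{lemma}

The difficulty is that many transactions can be partly executed at the same time.
The idea is to gather the executed portions into the most urgent of these transactions, which only gives more time to the portions not yet executed.
The proof is in Appendix~\ref{app:round}.

The last lemma moves a policy from an auxiliary channel, possibly a larger one, to the real channel.

\begin{lemma}
\label{lem:transfer}
Suppose that a deterministic policy earns reward $P$ on an auxiliary channel with capacity $C_1$ and any initial balances.
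Let $\eta\in(0,1]$ satisfy $\eta C_1+2(1+\eta)m\le C$.
Then there is a deterministic policy on the real channel such that, on every finite input,
\[
P\le\Bigl(1+\bigl(1+\tfrac1\eta\bigr)\ln\tfrac1\eta\Bigr)\ALG+\beta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. Note that the factor equals $1$ for $\eta=1$.

\begin{proof}[Proof of Theorem~\ref{thm:reward}]
\emph{(a)} We may assume that $V$ is finite.
Indeed, an interval has finite subsets that contain $m$ and whose values of $\alpha$ approach its own.
Let $1=\rho_1<\dots<\rho_K=\theta$ be the densities, and let $a_k\in V$ have density $\rho_k$.

The input has $n$ phases, whose senders alternate.
Transactions arrive at consecutive integer times, with zero buffering time.
In each phase, independently draw $\kappa\in\{1,\dots,K\}$ with $\Pr[\kappa\ge k]=2/(1+\rho_k)$.
Then offer batches $k=1,\dots,\kappa$, where batch $k$ consists of $\lfloor C/a_k\rfloor$ transactions of amount $a_k$.
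We have
\[
\Ex[\rho_\kappa]=1+\sum_{k=2}^K(\rho_k-\rho_{k-1})\frac{2}{1+\rho_k}=\alpha .
\]
An offline schedule can accept only the last batch of each phase, for as long as it is feasible.
This leaves the sender with at most $h$ coins, so every phase after the first moves at least $C-2h$.
Hence $\Ex[\OPT]\ge(n-1)(C-2h)\alpha$.

Now fix the random choices of a policy and the input before some phase.
Let $z$ be the sender's balance at the start of that phase, and let $y_k$ be the volume that the policy accepts from batch $k$ if this batch is offered.
The numbers $y_k$ do not depend on $\kappa$, and the case $\kappa=K$ shows that $\sum_ky_k\le z$.
Let $z'$ be the next sender's balance at the end of the phase, so that $\sum_{k\le\kappa}y_k=z+z'-C$.
The expected reward of the phase is
\[
\Ex\Bigl[\sum_{k\le\kappa}(1+\rho_k)y_k\Bigr]-\Ex[z+z'-C]
=2\sum_ky_k-z-\Ex[z']+C\ \le\ C+z-\Ex[z'] .
\]
After taking expectations, these bounds telescope to $\Ex[\ALG]\le(n+1)C$.
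Letting $n\to\infty$ gives (a).

\emph{(b)} Apply Lemma~\ref{lem:threshold} to the real channel.

\emph{(c) and (d).} Fix $\varepsilon>0$ and $C_0\in(2m,C+2m]$.
Simulate Algorithm~\ref{alg:threshold} under all rules, each on its own copy of a channel with capacity $C_0$, margin $m$ and equal initial balances.
At any time only finitely many of these runs differ, since only finitely many densities have appeared.
Average the runs according to their probabilities.
The average executes portions of transactions online, and its balances lie in $[0,C_0]$ after every event.
If portions are rewarded pro rata, its reward is the expectation in Lemma~\ref{lem:threshold}, with $\gamma_0=(C_0-2m)/C$.

Put $\mu_i=m(1+\varepsilon)^{-i}$ and $L=\sum_{i\ge0}\mu_i=m(1+1/\varepsilon)$.
Divide the transactions of each direction into classes with amounts in $(\mu_{i+1},\mu_i]$, and apply Lemma~\ref{lem:round} to each class.
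Only finitely many classes meet $[1,m]$.
In class $i$, all densities lie between $w(\mu_i)/\mu_i$ and $(1+\varepsilon)w(\mu_i)/\mu_i$, and the selected volume is at least the averaged volume minus $\mu_i$.
So the reward $P$ of the selected transactions satisfies
\begin{equation}
\label{eq:planned}
P\ge\frac{\gamma_0}{(1+\varepsilon)\alpha}\,\OPT-\beta .
\end{equation}

We claim that the selected transactions can be executed on a channel of capacity $C_1=C_0+4L$ that starts with $2L$ more coins on each side.
In each direction, the selected and averaged volumes differ by at most $L$.
So both balances are nonnegative after every event, and it remains to order the transactions selected at one event.
While both directions remain, execute a transaction of the node with the larger balance, which is at least $C_1/2\ge m$.
Once only one direction remains, the balances move monotonically to their final, nonnegative values.
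This proves the claim, and Lemma~\ref{lem:transfer} can be applied to this channel.

For (c), take $\varepsilon=\sqrt{m/C}\le1/10$, $C_0=C-4m-4L$ and $\eta=1$.
Then $C_1+4m=C$ and $\gamma_0=1-4\varepsilon-10\varepsilon^2\ge1-5\varepsilon\ge1/2$.
By \eqref{eq:planned} and Lemma~\ref{lem:transfer}, the ratio is at most $\alpha(1+\varepsilon)/(1-5\varepsilon)\le\alpha(1+12\varepsilon)$.

For (d), take $\varepsilon=1$, $C_0=C+2m$ and $\eta=\delta/7$.
Then $\gamma_0=1$ and $C_1=C+10m$, so
\[
\eta C_1+2(1+\eta)m=2m+\eta(C+12m)\le2m+\delta C=C .
\]
The stated ratio again follows from \eqref{eq:planned} and Lemma~\ref{lem:transfer}.
\end{proof}

\begin{corollary}
\label{cor:success}
Consider the success rate with $V=[1,m]$ or $V=\{1,\dots,m\}$, where $m\ge2$, with or without buffers.
If $m\to\infty$ and $m=o(C)$, the optimal deterministic and randomized competitive ratios are both $(2+o(1))\ln m$.
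For each fixed $\delta>0$, both are $\Theta(\log m)$ throughout the range $m\le(1-\delta)C/2$.
\end{corollary}

\begin{proof}
The densities are $m/v$. For the two choices of $V$, formula \eqref{eq:alpha} gives, respectively,
\[
\alpha=1+2\ln\frac{m+1}{2}
\qquad\text{and}\qquad
\alpha=1+\frac{2m}{m-1}\sum_{v=1}^{m-1}\Bigl(\frac1{v+1}-\frac1{v+m}\Bigr).
\]
Both equal $2\ln m+O(1)$. Now apply Theorem~\ref{thm:reward}.
\end{proof}

\section{Extensions to a network setting}
\label{sec:network}

As observed in \cite{PT}, the channels of a network decouple when every payment uses a single direct channel.
In that case our guarantees apply to each channel separately.
They do not cover multihop payments.
Executing such a payment early to cover a deficit changes the balances of other channels, and Lemma~\ref{lem:intervals} does not account for this.

\section{Related work}
\label{sec:related}

The model, the policy PMDE, its optimality for equal amounts, and the heuristic on which PCDE is based are due to Papadis and Tassiulas \cite{PT}.
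Their proof modifies an arbitrary policy one deadline at a time.
Ours compares net flows over a set of intervals, which allows the two sides of the comparison to differ in capacity and divisibility.
Queues and packetized payments in PCNs appear earlier in \cite{Spider}.

The closest work on unequal amounts is by Bienkowski et al.\ \cite{BDDPS}.
They study the success rate without buffers, with amounts in $[1,m]$.
For $m\le(C/2)/\ln(C/2)$ they prove the deterministic ratio $1+(5e-3)\ln(C/2)$, and they prove the randomized lower bound $\frac14\lfloor\log_2(m/2)\rfloor$.
The leading constants, in natural logarithms, are about $10.6$ and $0.36$.
Corollary~\ref{cor:success} shows that the right constant is $2$ and that the upper bound can be stated in terms of $m$ rather than $C$.
It also allows deadlines and larger amounts.
Our improvement of their deterministic bound is asymptotic, and their rule is simpler and memoryless.
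The phases in our proof of Theorem~\ref{thm:reward}(a) follow their construction.
The sharp constant comes from a different stopping distribution and from telescoping across phases.

When amounts may be as large as the capacity, Avarikioti et al.\ rule out competitive deterministic \cite{AWW} and randomized \cite{ABWW} policies for the success rate.
In \cite{ABWW} they also trap a deterministic policy near the middle of the channel, an idea that we reuse in Theorem~\ref{thm:lower}(c).
Bastankhah et al.\ \cite{Bastankhah} study a different online problem, in which a channel can be recharged or rebalanced at a cost.

Several of our tools are classical.
These are earliest-deadline scheduling and its analysis through intervals \cite{Horn}, resource augmentation \cite{KP}, and the random choice of a class or a price threshold \cite{ABFR,EFKT}.
The value in \eqref{eq:alpha} is a two-directional counterpart of the ratio $1+\ln\theta$ for online knapsack with small items \cite{ZCL}.
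Lemma~\ref{lem:round} is in the spirit of cumulative rounding \cite{Tijdeman}, with the added requirement that unequal amounts be selected online within their windows.

\section{Conclusion}
\label{sec:conclusion}

On a single integral channel with amounts in $\{1,\dots,m\}$ and $C\ge2m$, the sample-path optimality of PMDE extends to unequal amounts at a cost of $2(m-1)$ in capacity, and no deterministic policy pays less.
For the success rate and for fees, we determined the optimal competitive ratio in the limit $m/C\to0$, where it is the same with and without buffers and randomization.
We have not determined the exact randomized ratio for throughput, or the exact ratios for other rewards when $m$ is a fixed fraction of $C$.
Finite buffers and multihop payments also remain to be studied.

\begin{thebibliography}{99}

\bibitem{ABWW} G. Avarikioti, K. Besic, Y. Wang, and R. Wattenhofer.
Online payment network design. arXiv:1908.00432, 2019.

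\bibitem{AWW} G. Avarikioti, Y. Wang, and R. Wattenhofer.
Algorithmic channel design. In \emph{Proc.\ ISAAC}, 16:1--16:12, 2018.

\bibitem{ABFR} B. Awerbuch, Y. Bartal, A. Fiat, and A. Ros\'en.
Competitive non-preemptive call control. In \emph{Proc.\ SODA}, 1994.

\bibitem{Bastankhah} M. Bastankhah, K. Chatterjee, M. A. Maddah-Ali, S. Schmid, J. Svoboda, and M. Yeo.
Online admission control and rebalancing in payment channel networks. arXiv:2209.11936, 2022.

\bibitem{BDDPS} M. Bienkowski, J. Dallot, D. Danelski, M. Pacut, and S. Schmid.
Competitive transaction admission in PCNs: Online knapsack with positive and negative items. arXiv:2604.08205, 2026.

\bibitem{EFKT} R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin.
Optimal search and one-way trading online algorithms. \emph{Algorithmica} 30, 2001.

\bibitem{Horn} W. A. Horn.
Some simple scheduling algorithms. \emph{Naval Research Logistics Quarterly} 21, 1974.

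\bibitem{KP} B. Kalyanasundaram and K. Pruhs.
Speed is as powerful as clairvoyance. \emph{Journal of the ACM} 47(4), 2000.

\bibitem{PT} N. Papadis and L. Tassiulas.
State-dependent processing in payment channel networks for throughput optimization. arXiv:2103.17207, 2021.

\bibitem{Poon} J. Poon and T. Dryja.
The Bitcoin Lightning Network: Scalable off-chain instant payments. White paper, 2016.

\bibitem{Spider} V. Sivaraman, S. B. Venkatakrishnan, K. Ruan, P. Negi, L. Yang, R. Mittal, G. Fanti, and M. Alizadeh.
High throughput cryptocurrency routing in payment channel networks. In \emph{Proc.\ NSDI}, 777--796, 2020.

\bibitem{Tijdeman} R. Tijdeman.
The chairman assignment problem. \emph{Discrete Mathematics} 32, 1980.

\bibitem{ZCL} Y. Zhou, D. Chakrabarty, and R. Lukose.
Budget constrained bidding in keyword auctions and online knapsack problems. In \emph{Proc.\ WINE}, 2008.

\end{thebibliography}

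\appendix

\section{Summary of notation}
\label{app:notation}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$X$, $Y$ & One node of the channel, and the other\\
$C$, $Q^X(t)$ & Capacity, and balance of $X$ at time $t$\\
$t_p$, $\tau_p$, $v_p$ & Arrival time, deadline and amount of transaction $p$\\
$V$, $m$ & Set of possible amounts, and its maximum\\
$h$, $\gamma$ & Margin, and $1-2h/C$\\
$R_X(t)$, $S_X$ & Blocked and executed volume of $X$-transactions\\
$w$, $\theta$ & Reward function, and largest density when $w(m)=m$\\
$\alpha$ & The ratio defined in \eqref{eq:alpha}\\
$\beta$ & A constant independent of the input\\ \hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

All transactions arrive at consecutive integer times, with zero buffering time.
A \emph{unit} is a transaction of amount $1$.
Every input starts with $C$ units from $A$ followed by $C$ units from $B$.
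This prefix gives the policy a bounded reward, and lets an offline schedule reach any integer balances it chooses.

\paragraph{Part (a).}
Let $W=C-2h$ and $r=C\bmod m$. Since $C\ge2m$, we have $r\le C-2m\le W$.
After the prefix come $n$ phases with alternating senders.
In a phase with sender $X$, offer units as long as the policy has $Q^X>h$ and has rejected fewer than $C$ units in this phase.
If this stops with $Q^X\le h$, also offer $\lfloor C/m\rfloor$ transactions of amount $m$, which the policy cannot accept.
In either case, the transactions rejected in the phase contain a subset of volume exactly $C-r$.

After the prefix the policy accepts only units.
Say that an accepted unit \emph{crosses level $\ell$} if it moves $Q^A$ between $\ell-1$ and $\ell$.
A unit from $A$ can cross only levels $\ell>h$, and a unit from $B$ can cross only levels $\ell\le C-h$.
The crossings of any one level alternate in direction.
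So each level other than the $W$ \emph{inner} levels $h<\ell\le C-h$ is crossed at most once.
Let $a$ be the total number of crossings of inner levels.
Then $\ALG\le a+\beta$. Also $a\le nW$, because a phase crosses each level at most once.

The offline schedule divides its channel into one part of capacity $C-r$ and $r$ parts of capacity $1$.
In every phase, it moves all funds of the large part, using transactions that the policy rejected.
It assigns the small parts to the $r$ most frequently crossed inner levels, and each small part executes the units that cross its level.
The prefix provides suitable starting balances for all parts.
Therefore
\[
\OPT\ \ge\ n(C-r)+\frac rW\,a\ \ge\ \frac CW\,a\ \ge\ \frac CW\,\ALG-\beta .
\]
Since $\OPT\ge n(C-r)\to\infty$, no ratio below $C/W$ is possible.

\paragraph{Part (b).}
Again use $n$ phases with alternating senders, now drawn independently.
With probability $1/2$, a phase consists of $C$ units.
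Otherwise it consists of $j$ units, with $j$ uniform in $\{m,\dots,2m-1\}$, followed by $\lfloor C/m\rfloor$ transactions of amount $m$.
An offline schedule moves exactly $C$ in each phase.

Fix the random choices of the policy and the input before a phase.
Let $k$ be the number of units that the policy rejects if the phase is of the first type, and let $b_j$ be the sender's balance after $j$ of these $C$ units.
In a phase of the first type, the policy moves $C-k$.
In a phase of the second type, the sender ends with a balance congruent to $b_j$ modulo $m$, so the policy moves at most $C-(b_j\bmod m)$.

The numbers $b_m,\dots,b_{2m-1}$ lie among $m$ consecutive integers and take at least $m-k$ distinct values.
If $k<m$, their residues therefore sum to at least
\[
\frac{(m-k)(m-k-1)}{2}\ \ge\ \frac{m(m-1)}2-mk .
\]
So their mean is at least $(m-1)/2-k$, which is trivially true for $k\ge m$ as well.
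The expected volume of the phase is thus at most
\[
C-\frac k2-\frac12\Bigl(\frac{m-1}2-k\Bigr)=C-\frac{m-1}4 .
\]
Sum over the phases and let $n\to\infty$.

\paragraph{Part (c).}
If $Q^A=m-1$, then $Q^B\le m-1$, and the amount $m$ is infeasible in both directions.
In this state, offer the amount $m$ in alternating directions.
In any other state, let $v=|Q^A-(m-1)|\in\{1,\dots,m-1\}$, and offer $v$ in alternating directions until the policy accepts.
Each acceptance either makes $Q^A=m-1$ or doubles the distance of $Q^A$ from $m-1$.
So the policy accepts only finitely many transactions.
After that, one fixed amount is offered in alternating directions for as long as we wish.
An offline schedule that has kept all funds on one side accepts all but at most one of these transactions, so its reward is unbounded. \qed

\section{Proof of Lemma~\ref{lem:round}}
\label{app:round}

Call a transaction \emph{pending} if it has arrived and the procedure has neither selected nor discarded it.
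The procedure divides the amount of each pending transaction into pieces.
Each piece is either marked \emph{spent} or labeled with a transaction.
Let $b$ be the total volume of spent pieces.
The procedure also keeps a surplus $e$, initially $0$.
After each of the steps below, the following invariants hold.
\begin{enumerate}
\item[(I1)] A piece labeled $p$ lies in a pending transaction whose deadline is at least $\tau_p$.
\item[(I2)] From the arrival of $p$ until its deadline has been processed, the pieces labeled $p$ have total volume equal to the part of $p$ not yet counted in $F$.
\item[(I3)] $G-F=e-b$, with $0\le b<\mu$ and $0\le e<\mu$.
\end{enumerate}
The lemma follows from (I3).
At an event, the procedure performs whichever of the following steps apply, in the order listed.

\emph{Arrival of $p$.}
Make $p$ pending, as a single piece labeled $p$.

\emph{A portion $x$ of $p$ is added to $F$.}
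Turn volume $x$ of the pieces labeled $p$ into spent pieces, which is possible by (I2).
Both $F$ and $b$ increase by $x$.
Then repeat the following while $b\ge\mu$.

Among the pending transactions that contain spent volume, let $p'$ have the earliest deadline.
Since $b\ge\mu\ge v_{p'}$, the spent volume outside $p'$ is at least the labeled volume inside $p'$.
Exchange all labeled pieces of $p'$ for an equal volume of spent pieces from other transactions, subdividing pieces as needed.
By the choice of $p'$, labeled pieces move only to later deadlines, so (I1) and (I2) are preserved.
Now $p'$ consists entirely of spent pieces.
Select $p'$ and remove these pieces.
This increases $G$ and decreases $b$ by $v_{p'}$, so $G-F=e-b$ still holds.

Each repetition removes a pending transaction, so the loop ends, with $0\le b<\mu$.

\emph{Deadline of $p$.}
If $p$ is not pending, do nothing.
Otherwise let $x$ be its spent volume, and remove all its pieces, so that $b$ decreases by $x$.
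By (I1), every label removed belongs to a transaction with deadline at most $\tau_p$, so (I2) is unaffected.
If $x\le e$, discard $p$ and decrease $e$ by $x$.
If $x>e$, select $p$ and replace $e$ by $e+v_p-x$, which lies in $[0,v_p)$.
In both cases (I3) is preserved.

Only pending transactions are selected, and no transaction remains pending after its deadline.
So each transaction is selected at most once, and within its window. \qed

\section{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

Simulate the given policy, and let $Z^A,Z^B$ be its balances on the auxiliary channel.
Put $u^X=Q^X-\eta Z^X$. These two numbers may be negative, and their sum is the constant
\[
D=C-\eta C_1\ \ge\ 2(1+\eta)m .
\]
Whenever the simulation is about to execute an $X$-transaction of amount $v$, execute it on the real channel if $u^X\ge v$, and skip it otherwise.
No other transaction is executed.
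This is feasible because $Q^X\ge u^X$.

Let $\varphi(s)=w(s)/s$ for $s\ge1$, and $\varphi(s)=w(1)$ for all real $s<1$.
Then $\varphi$ is positive and nonincreasing, and for $v\in V$ we have
\begin{equation}
\label{eq:phi}
\varphi(s)\le\frac{w(v)}s\quad\text{for }0<s\le v,
\qquad\qquad
\varphi(s)\ge\frac{w(v)}{(1+\eta)v}\quad\text{for }s\le(1+\eta)v .
\end{equation}
Define
\[
\Psi(u)=\int_{\min\{u,D/2\}}^{D/2}\varphi(s)\,ds,
\qquad\qquad
\Phi=\Psi(u^A)+\Psi(u^B)\ge0 .
\]

Suppose that the transaction is executed.
Then $u^X$ decreases by $(1-\eta)v$, starting from a value of at least $v$, and $u^Y$ does not decrease.
Since $\varphi$ is nonincreasing, \eqref{eq:phi} shows that $\Phi$ increases by at most
\[
\int_{\eta v}^{v}\varphi(s)\,ds\ \le\ w(v)\ln\frac1\eta .
\]

Suppose that the transaction is skipped.
Then $u^X$ increases by $\eta v$, to a value below $(1+\eta)v\le D/2$.
Thus $u^Y\ge D/2$ both before and after, and $\Psi(u^Y)$ remains $0$.
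By \eqref{eq:phi}, $\Phi$ decreases by at least $\eta\,w(v)/(1+\eta)$.

The skipped transactions have total reward $P-\ALG$.
Let $\Phi_0$ be the initial value of $\Phi$, which does not depend on the input.
Since $\Phi\ge0$ at the end,
\[
\frac{\eta}{1+\eta}\,(P-\ALG)\ \le\ \Phi_0+\ALG\,\ln\frac1\eta .
\]
Rearranging proves the lemma. \qed

\end{document}
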